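\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Complexity of Control Problems for Nonlocal Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing the global minimum of a control problem for a nonlocal traffic model. The control is a compactly supported initial datum with a bound on its variation, the speed law is analytic and decreasing, and the kernel is monotone and piecewise analytic. For a fixed nonlocal range, data on an $N\times N$ grid and accuracy $1/N$, the answer depends on the kernel. If it has a singular point at a distance shorter than the controlled road, $L^1$ tracking is NP-hard. If it is analytic, the problem can be solved in time $\exp(O(\log^3N))$, but not in polynomial time unless the Exponential Time Hypothesis fails. Under the same hypothesis, the optimal time for the exponential kernel and the linear speed law is $\exp(\Theta(\log^2N/\log\log N))$. For compactly supported kernels, NP-hardness persists in the \emph{nonlocal-to-local} limit, at an accuracy given by a power of the range.

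\medskip
\noindent\textbf{MSC~2020:} 35L65, 49J20, 68Q17, 90C26.
\end{abstract}

\section{Introduction}

This paper asks how much computation is needed to solve, to global optimality, a control problem for the traffic model \cite{BG}
\begin{equation}\label{eq:nonlocal}
\begin{cases}
\partial_tu_H+\partial_x\big(u_H\,v(u_H*\eta_H)\big)=0,\\
u_H(0,\cdot)=u_o .
\end{cases}
\end{equation}
Here $\eta_H(x)=H^{-1}\eta(x/H)$, where $\eta$ is a probability density on $]-\infty,0]$. As $H\to0^+$ one formally obtains
\begin{equation}\label{eq:local}
\partial_tu+\partial_x\big(u\,v(u)\big)=0,\qquad u(0,\cdot)=u_o ,
\end{equation}
and convergence to the entropy solution is known under various hypotheses \cite{CCDKP,CDH,CCMS21,CCMS23}. The initial datum is the control, and the problem is
\begin{equation}\label{eq:problem}
\inf_{u_o\in\Uad}\G_H(u_o),\qquad
\G_H(u_o)=\mathcal J(u_H(T))+\mathcal K(u_H)+\mathcal I(u_o).
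\end{equation}
The model case is the tracking functional
\begin{equation}\label{eq:tracking}
\G_H(u_o)=\int_0^T\!\!\int_{-R}^R|u_H(t,x)-u^d(t,x)|\dd x\dd t .
\end{equation}

Friedrich, Herty and Nocita \cite{FHN} propose \eqref{eq:problem} as a substitute for the same problem governed by \eqref{eq:local}, where shocks call for a special differential calculus \cite{Ulbrich}. They prove that minimizers converge, along subsequences, as $H\to0^+$. They treat the exponential kernel and, for more restricted controls, a class containing the triangular kernel $2(x+1)\chi_{[-1,0]}(x)$. Their experiments use the latter kernel and the functional \eqref{eq:tracking}. Keimer, Pflug and Rodestock \cite{KPR} also optimize over the speed law and the kernel, and the numerical scheme used in \cite{FHN} is shown to be asymptotic preserving in \cite{VMS}.

The convergence theorems of \cite{FHN,KPR} concern \emph{global} minimizers, while the computations there use local optimization methods. The strategy therefore depends on whether a global minimizer of the nonlocal problem can be found. For the local equation, certain problems with observation at the final time can be solved by exploiting the structure of the attainable set \cite{AGG,LZ}. Convex relaxations are also available for general classes of equations \cite{KHL}. For \eqref{eq:problem} we know of no lower bound on the cost of global optimization, and of no upper bound better than the exponential cost of exhaustive search.

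The two kernels of \cite{FHN} lead to the same local problem, but they behave very differently in this respect. The reason can be seen in a simplified situation.

\begin{example}
Let $H=1$, and suppose that point masses $m_1,\dots,m_d$ travel ahead of a driver at the prescribed distances $1+c(t_k-t)>0$, with $c>0$ and distinct times $t_k$. For the triangular and the exponential kernel, the driver perceives respectively the densities
\[
2c\sum_km_k\,(t-t_k)_+\qquad\text{and}\qquad e^{ct-1}\sum_km_ke^{-ct_k}.
\]
The first function determines all the masses, since each produces its own corner. The second retains a single number. When the masses move according to \eqref{eq:nonlocal}, the exponential kernel transmits infinitely many numbers, but with rapidly decreasing strength.
\end{example}

We turn this observation into a classification. The controls are supported in $[-R,R]$ and have a bound on their variation, as in the discrete problem of \cite{FHN}. The speed law is analytic and decreasing, the kernel is monotone and piecewise analytic, and both can be evaluated efficiently. The cost is an integral functional given on an $N\times N$ grid, and the required accuracy is $1/N$. For fixed $H$, the results are those of Table~\ref{tab}. There ETH stands for the Exponential Time Hypothesis, and a singular point is a distance $z_0>0$ at which the kernel is not analytic.

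\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
Kernel & Algorithm (Theorem~\ref{thm:upper}) & Lower bound (Theorem~\ref{thm:lower})\\
\hline
singular point with $Hz_0<2R$ & -- & NP-hard; $\exp(N^c)$ under ETH\\
analytic & $\exp(C\log^3N)$ & not polynomial under ETH\\
exponential, $v(u)=1-u$ & $\exp\big(C\frac{\log^2N}{\log\log N}\big)$ & $\exp\big(c\frac{\log^2N}{\log\log N}\big)$ under ETH\\[3pt]
\hline
\end{tabular}
\caption{Time needed to solve \eqref{eq:problem}. The lower bounds already hold for \eqref{eq:tracking}.}\label{tab}
\end{table}

The first row covers every compactly supported kernel in our class once $H$ is small, in particular the constant and the triangular one. It includes the continuum model behind the experiments of \cite{FHN}, when the target is arbitrary. In the \emph{nonlocal-to-local} limit, Theorem~\ref{thm:limit} shows that for compactly supported kernels accuracy $H^{2+\vartheta}$ is NP-hard for every $\vartheta>0$. So is accuracy $H^{1+\vartheta}$, if the bound on the variation is dropped. All these lower bounds are worst-case statements, and they use controls with vacuum and rapidly varying targets.

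Both directions rest on measuring how much information a group of cars can pass to those behind it. The algorithm combines this with the trimming technique of dynamic programming \cite{Woeginger} and with entropy estimates for analytic functions \cite{KT}. The lower bounds encode graph colouring in the traffic flow, using the standard device of grouping variables \cite{CHKX}. Our use of the linearized equation as a Markov evolution is in the spirit of the adjoint method \cite{Evans}.

\section{General theory of nonlocal conservation laws}\label{sec:theory}

We normalize the maximal density to $1$, fix rational numbers $R,T,M,H>0$, and write $\kappa(z)=\eta(-z)$. The following hypotheses are in force throughout.
\begin{itemize}[leftmargin=2.5em]
\item[$\bm{(v)}$] $v$ is real analytic near $[0,1]$, $v'<0$ on $[0,1]$, and $v(1)=0$.
\item[$\bm{(\eta)}$] $\kappa$ vanishes on $]-\infty,0[$. On $[0,+\infty[$ it is nonnegative and nonincreasing, with integral $1$. This half line splits into finitely many intervals, and on each of them $\kappa$ agrees with a function analytic near the closure of the interval.
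\item[$\bm{(c)}$] On bounded sets, $v$ and the primitive of $\kappa$ can be evaluated with error $\delta$ in time polynomial in $1/\delta$.
\end{itemize}
A point $z_0>0$ where $\kappa$ is not analytic is a \emph{singular point}. At such a point, the one-sided derivatives of some order $r\ge0$ differ. The kernel is \emph{analytic} if it has no singular point. Examples are the exponential kernel, $\kappa(z)=e^{-z}$, and the one-sided Gaussian. The admissible set is
\[
\Uad=\{u_o\in L^\infty(\R;[0,1]) : \operatorname{supp}u_o\subset[-R,R],\ \tv(u_o)\le M\}.
\]

\begin{definition}\label{def:instance}
Divide $]0,T[\,\times[-R,R]$ into $N\times N$ equal rectangles, and each of $\{0\}\times[-R,R]$ and $\{T\}\times[-R,R]$ into $N$ equal segments. Call these sets \emph{pixels}. An \emph{instance of size $N$} is a functional
\begin{equation}\label{eq:cost}
\G_H(u_o)=\int_{[0,T]}\int_{-R}^Rk\big(t,x,u_H(t,x)\big)\dd x\dd\mu(t)+\beta\tv(u_o),
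\qquad \mu=\mathrm dt+\delta_0+\delta_T ,
\end{equation}
with $\beta\in[0,1]$. On each pixel, $k$ is a $1$-Lipschitz function of $u$ alone, affine between consecutive multiples of $1/N$. The data are rational numbers with at most $N$ bits. A \emph{tracking instance} is the special case \eqref{eq:tracking}, with $u^d$ constant on each pixel and valued in $\{0,1/N,\dots,1\}$.

To \emph{solve} an instance is to produce a number within $1/N$ of $\inf_{\Uad}\G_H$, together with a step function in $\Uad$ whose cost exceeds the infimum by at most $1/N$.
\end{definition}

No convexity of $k$ is assumed. Refining the grid does not change the functional, so a better accuracy can be requested by increasing $N$. Time is measured on a deterministic Turing machine.

\begin{theorem}[{\cite{KP}, \cite[Proposition 2.1, Corollary 2.2]{CCMS23}}]
For every $u_o\in L^\infty(\R;[0,1])$, problem \eqref{eq:nonlocal} has a unique bounded weak solution, defined for all $t\ge0$, and $0\le u_H\le1$. The function $w=u_H*\eta_H$ is Lipschitz continuous in $(t,x)$, with a constant independent of $u_o$. The measure $u_H(t)\dd x$ is the image of $u_o\dd y$ under the flow $X(t,\cdot)$ of $v(w)$.
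\end{theorem}

Dividing $t$ and $x$ by $H$ changes only $R$, $T$ and the constant weights of the terms in \eqref{eq:cost}. Until Section~\ref{sec:limit} we therefore take $H=1$ and drop the subscript. The letters $c$ and $C$ denote positive constants that depend only on the fixed data.

We refer to the label $y$ as a \emph{car}, and write $X[u_o]$ when the datum must be specified. The flow satisfies $X(0,y)=y$ and
\begin{equation}\label{eq:flow}
\partial_tX(t,y)=v\big(W(t,y)\big),\qquad
W(t,y)=\int_y^\infty\kappa\big(X(t,z)-X(t,y)\big)\,u_o(z)\dd z .
\end{equation}
With $J=\partial_yX$, we have $u(t,X)\,J=u_o$, and $c\le J\le C$, $|\partial_tJ|\le C$ on $[0,T]$.

\begin{lemma}\label{lem:basic}
Let $u_o,\tilde u_o$ take values in $[0,1]$, and let $t\in[0,T]$.
\begin{enumerate}[label=(\alph*)]
\item For every $y$, $\sup_{z\ge y}|X-\tilde X|(t,z)\le C\|u_o-\tilde u_o\|_{L^1(y,\infty)}$. In particular, no car is influenced by those behind it.
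\item If $\psi$ has compact support, then $\big|\int\psi\,(u-\tilde u)(t)\dd x\big|\le C(\sup|\psi|+\tv(\psi))\|u_o-\tilde u_o\|_{L^1}$.
\item If $I\subset[-R,R]$ is an interval and $f$ is $1$-Lipschitz, then $t\mapsto\int_If(u(t,x))\dd x$ is $C$-Lipschitz.
\item If $u_o$ is a step function with rational data and support in $[-R,R]$, then $X$ can be computed on $[0,T]\times[-R,R]$ with error $\delta$, in time polynomial in $1/\delta$ and in the size of the data.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ have bounded variation, and let $Y$ be measurable with $|Y-X(t,\cdot)|\le\rho$ on a set $A$. On $A$ we have $|\psi(Y)-\psi(X)|\le|D\psi|([X-\rho,X+\rho])$. Since $J\ge c$, Fubini's theorem gives
\begin{equation}\label{eq:bv}
\int_A|\psi(Y(z))-\psi(X(t,z))|\dd z\le C\rho\tv(\psi).
\end{equation}
Taking for $\psi$ a translate of $\kappa$, we obtain
\[
|W-\tilde W|(t,y)\le\kappa(0)\|u_o-\tilde u_o\|_{L^1(y,\infty)}+C\sup_{z\ge y}|X-\tilde X|(t,z),
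\]
and (a) follows from Gronwall's lemma. Statement (b) follows from (a), \eqref{eq:bv} and $\int\psi u\dd x=\int\psi(X)u_o\dd y$.

For (c) we may assume $f(0)=0$. The integral equals that of $f(u_o/J)J$ over $X(t,\cdot)^{-1}(I)$. The integrand and the endpoints of this interval are $C$-Lipschitz in $t$.

For (d), apply the explicit Euler method to \eqref{eq:flow} with time step $h$, using approximations $Y^j$ of $X(jh,\cdot)$ that are constant on label intervals of length $h$. Replace $\kappa$ by its moving average over length $h$, which can be evaluated by $\bm{(c)}$, and project the argument of $v$ onto $[0,1]$. By \eqref{eq:bv}, the computed value of $W$ has error at most $C(h+\|Y^j-X(jh,\cdot)\|_\infty)$. As $W$ is Lipschitz in $t$, the discrete Gronwall lemma gives a total error $O(h)$. Rounding errors of size $h^3$ do not affect this.
\end{proof}

\section{Control problem for analytic kernels}\label{sec:upper}

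In this section the kernel is analytic and all data are supported in $[-R,R]$. Subtracting an explicit constant from $\G$, we assume $k(t,x,0)=0$, and we set $k=0$ for $|x|>R$. The integral in \eqref{eq:cost} is then $\mathcal C([-R,R])$, where
\[
\mathcal C(A)=\int_{[0,T]}\int_Ak(t,X,u_o/J)\,J\dd y\dd\mu(t)
\]
is the cost of the set of cars $A$. Put $L=2R+Tv(0)$. The \emph{wake} of $u_o$ at $y\in[-R,R]$ is the function
\begin{equation}\label{eq:wake}
\Phi(t,s)=\int_y^R\kappa\big(X(t,z)-X(t,y)+s\big)\,u_o(z)\dd z,\qquad (t,s)\in[0,T]\times[0,L].
\end{equation}
It is the contribution of the cars ahead of $y$ to the density perceived at distance $s$ behind $y$. By Lemma~\ref{lem:basic}(a), both $\Phi$ and $\mathcal C([y,R])$ depend only on the restriction of $u_o$ to $[y,R]$. The next lemma shows that the remaining cars need to know only $\Phi$.

\begin{lemma}\label{lem:wake}
Let $u_o,\tilde u_o$ take values in $[0,1]$, and let $0<\delta\le1$.
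\begin{enumerate}[label=(\alph*)]
\item $|\mathcal C-\tilde{\mathcal C}|([-R,R])\le CN\|u_o-\tilde u_o\|_{L^1}$.
\item If $u_o=\tilde u_o$ on $[-R,y]$ and the wakes at $y$ satisfy $\|\Phi-\tilde\Phi\|_\infty\le\delta$, then $|\mathcal C-\tilde{\mathcal C}|([-R,y])\le CN\sqrt\delta$.
\item If $u_o$ is a step function with rational data and $y$ is rational, then $\Phi$ and $\mathcal C([y,R])$ can be computed with error $\delta$, in time polynomial in $N$, $1/\delta$ and the size of the data.
\end{enumerate}
\end{lemma}

\begin{proof}
At each time, the cars for which $X$ and $\tilde X$ lie in different columns of pixels form a set of measure at most $CN\|X-\tilde X\|_\infty$. For the other cars we use that $k(t,x,u_o/J)J$ is Lipschitz in $(u_o,J)$. Hence
\begin{equation}\label{eq:coststab}
|\mathcal C-\tilde{\mathcal C}|(A)\le C\sup_t\big(N\|X-\tilde X\|_{L^\infty(A)}+\|J-\tilde J\|_{L^1(A)}+\|u_o-\tilde u_o\|_{L^1(A)}\big).
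\end{equation}
Differentiating \eqref{eq:flow} with respect to the label gives
\begin{equation}\label{eq:J}
\partial_tJ=-v'(W)\big(\kappa(0)u_o+J\,W_1\big),\qquad
W_1(t,z)=\int_z^R\kappa'\big(X(t,z')-X(t,z)\big)u_o(z')\dd z' .
\end{equation}
Lemma~\ref{lem:basic}(a) and Gronwall's lemma yield $\|J-\tilde J\|_{L^1(-R,R)}\le C\|u_o-\tilde u_o\|_{L^1}$, which proves (a).

For $z\le y$, the contributions of $[y,R]$ to $W(t,z)$ and $W_1(t,z)$ are $\Phi$ and $\partial_s\Phi$, evaluated at $s=X(t,y)-X(t,z)\in[0,L]$. Since $|\partial_s^2\Phi|\le C$, the assumption in (b) gives $|\partial_s\Phi-\partial_s\tilde\Phi|\le C\sqrt\delta$. Gronwall's lemma on $[-R,y]$ now gives $|X-\tilde X|\le C\delta$ from \eqref{eq:flow}, and then $|J-\tilde J|\le C\sqrt\delta$ from \eqref{eq:J}. This proves (b).

By \eqref{eq:J}, $J$ is $C$-Lipschitz on each interval of labels where $u_o$ is constant. It can therefore be computed from difference quotients of $X$, and $\kappa$ from those of its primitive. Statement (c) follows from Lemma~\ref{lem:basic}(d) by quadrature.
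\end{proof}

Let $\mathcal N(\delta)$ be the largest number of wakes, at a common point $y$, whose mutual distances in the uniform norm exceed $\delta$.

\begin{lemma}[Entropy of the wakes]\label{lem:entropy}
For small $\delta$ we have $\log\mathcal N(\delta)\le C\log^3(1/\delta)$. If $\kappa(z)=e^{-z}$ and $v(u)=1-u$, then $\log\mathcal N(\delta)\le C\log^2(1/\delta)/\log\log(1/\delta)$.
\end{lemma}

\begin{proof}
Regard \eqref{eq:flow} as an ordinary differential equation in $C([-R,R];\mathbb C)$. Along a real solution, the arguments of $\kappa$ lie in $[0,L]$ and those of $v$ in $[0,1]$. The vector field is therefore holomorphic and bounded on a ball of fixed radius around each $X(t,\cdot)$, uniformly in $u_o$. By the existence theorem for holomorphic differential equations, $t\mapsto X(t,\cdot)$ extends to a fixed complex neighbourhood of $[0,T]$, with a uniform Lipschitz bound. Thus all wakes are holomorphic and uniformly bounded on a fixed neighbourhood of $[0,T]\times[0,L]$.

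Cover this rectangle by finitely many polydiscs whose doubles lie in the neighbourhood. On each of them, a wake is determined within $\delta/3$ by $O(\log^2(1/\delta))$ Taylor coefficients, each known within $\delta^C$. This gives the first bound.

In the exponential case, $Z=e^{t-X}$ solves the linear equation $\partial_tZ(t,y)=\int_y^RZ(t,z)u_o(z)\dd z$ with $Z(0,y)=e^{-y}$. This is a Lagrangian relative of Thomas's linearization \cite{Thomas}. Termwise integration shows that the solution is
\begin{equation}\label{eq:bessel}
Z(t,y)=\int_y^\infty e^{-z}\,\mathcal B\Big(t\int_y^zu_o\Big)\dd z,\qquad
\mathcal B(s)=\sum_{j\ge0}\frac{s^j}{(j!)^2}.
\end{equation}
Hence $Z(t,y)=\sum_jZ_jt^j/(j!)^2$, with $0\le Z_j\le e^R(2R)^j$ and $Z\ge e^{-R}$. The wake is $e^{-s}\partial_tZ/Z$. It is determined within $\delta/3$ by the first $O(\log(1/\delta)/\log\log(1/\delta))$ numbers $Z_j$, each known within $\delta^2$.
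\end{proof}

\begin{theorem}[Global optimization]\label{thm:upper}
Assume $\bm{(v)}$, $\bm{(\eta)}$, $\bm{(c)}$, fix $H$, and let the kernel be analytic. Then every instance of size $N\ge3$ can be solved in time $\exp(C\log^3N)$. For the exponential kernel and $v(u)=1-u$, the time is at most $\exp(C\log^2N/\log\log N)$.
\end{theorem}

The algorithm uses no derivative of the cost and no initial guess. The constant $C$ depends on $H$.

\begin{proof}
\textbf{Grid controls.} Divide $[-R,R]$ into $n$ equal cells. A \emph{grid control} is constant on each cell, with values in $\{0,1/n,\dots,1\}$. Given $u_o\in\Uad$, let $\bar u_o$ be its piecewise average, so that $\tv(\bar u_o)\le\tv(u_o)$. The mean over $s\in[0,1[$ of $\tv(\lfloor n\bar u_o+s\rfloor/n)$ equals $\tv(\bar u_o)$. For some $s$ we thus obtain a grid control with variation at most $\tv(u_o)$, at $L^1$ distance at most $C/n$ from $u_o$. By Lemma~\ref{lem:wake}(a), if $n$ is a large multiple of $N^2$, there is an admissible grid control $U^0$ with $\G(U^0)\le\inf\G+1/(4N)$.

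\textbf{The algorithm.} Let $y_j=R-2Rj/n$. A \emph{tail} of length $j$ is the restriction of a grid control to $[y_j,R]$. Its \emph{type} consists of its leftmost value and its variation on $]y_j,+\infty[$. Its cost is $\mathcal C([y_j,R])$, and its wake is taken at $y_j$. Costs, and distances between wakes, are computed with error at most $\delta$.

Start with the list containing only the empty tail. To pass from length $j-1$ to length $j$, extend each listed tail in all $n+1$ ways, and discard those whose variation exceeds $M$. Scan the candidates of each type in order of increasing computed cost. Keep a candidate if its wake has computed distance greater than $2\delta$ from the wakes of all those of that type already kept. After $n$ stages, return the admissible control in the list with the smallest computed value of $\G$, together with that value.

\textbf{Accuracy.} Suppose that $U^{j-1}$ is an admissible grid control whose tail of length $j-1$ is listed. Its tail of length $j$ is then a candidate. Some kept tail has the same type, a cost larger by at most $2\delta$, and a wake within $3\delta$. Substituting this tail gives a control $U^j$ with the same total variation. By Lemma~\ref{lem:wake}(b),
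\[
\G(U^j)\le\G(U^{j-1})+CN\sqrt\delta .
\]
The control $U^n$ is in the final list. If $\delta$ is a small multiple of $N^{-8}$, then $nCN\sqrt\delta+2\delta\le1/(4N)$, and the output solves the instance.

\textbf{Running time.} There are $O(n^2)$ types. The kept wakes of one type have mutual distances greater than $\delta$, so each list has at most $Cn^2\mathcal N(\delta)$ elements. By Lemma~\ref{lem:wake}(c), the total time is at most $N^C\mathcal N(\delta)^2$. Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

\section{Lower bounds for the control problem}\label{sec:lower}

Deciding whether a graph is $3$-colourable is NP-complete \cite{GJS}. We use ETH only through the following consequence \cite{IPZ}: for some $c>0$, no algorithm decides this question for graphs with $V$ vertices in time $O(2^{cV})$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume $\bm{(v)}$, $\bm{(\eta)}$, $\bm{(c)}$ and fix $H$. Consider the task of computing $\inf_{\Uad}\G_H$ within $1/N$ for tracking instances of size $N$.
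\begin{enumerate}[label=\textbf{(\Alph*)}]
\item If the kernel has a singular point $z_0$ with $Hz_0<2R$, the task is NP-hard. Under ETH, for some $c>0$ it cannot be done in time $O(\exp(N^c))$.
\item If the kernel is analytic, under ETH it cannot be done in polynomial time.
\item If the kernel is exponential and $v(u)=1-u$, under ETH there is $c>0$ such that it cannot be done in time $O(\exp(c\log^2N/\log\log N))$.
\end{enumerate}
\end{theorem}

The bounds hold for every $M>0$, however small. They also hold for the task of finding a nearly optimal control, see Remark~\ref{rem:control}. The three cases share one reduction, and differ only in how well $d$ numbers can be transmitted from one part of the road to another.

\subsection{From graph colouring to tracking}

Fix rational numbers $x_*,a,b,\theta,T_0$ such that
\[
-R<x_*<a<b<R,\qquad 0<\theta\le\min\{1/2,M/4\},\qquad 0<T_0\le T,\qquad x_*+v(0)T_0<R,
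\]
and let $P=\theta\chi_{[a,b]}$. These numbers will not depend on $d$, and we count them among the fixed data.

\begin{definition}\label{def:channel}
A \emph{channel of width $d$ and condition number $\Lambda$} consists of points $y_1,\dots,y_d\in\,]x_*,b[$ and measurable functions $g_1,\dots,g_d:[0,T_0]\to[-\Lambda,\Lambda]$ as follows. The number $\Lambda\ge d$ is an integer with $[x_*-1/\Lambda,b+1/\Lambda]\subset[-R,R]$. The points are rational, with a common denominator at most $\Lambda$ and mutual distances greater than $1/\Lambda$. Moreover:
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(C1)}] $\|\sum_k\xi_kg_k\|_{L^2(0,T_0)}\ge\Lambda^{-1}\max_k|\xi_k|$ for all $\xi\in\R^d$.
\item[\textbf{(C2)}] Let $0<\ell\le1/\Lambda$ and $I_k=[y_k,y_k+\ell]$. Let $0\le\varphi\le1/2$ be supported in $\bigcup_kI_k$, with masses $m_k=\int_{I_k}\varphi$ satisfying $\sum_km_k\le\ell$. Then, for $t\le T_0$ and $x\in[x_*-\ell,x_*]$,
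\[
\Big|X[P+\varphi](t,x)-X[P](t,x)-\sum_km_kg_k(t)\Big|\le\Lambda\ell\sum_km_k .
\]
\end{itemize}
\end{definition}

Thus the trajectory of a car near $x_*$ reveals the $d$ masses placed ahead of it.

\begin{proposition}[Reduction]\label{prop:reduction}
Suppose we are given a graph with $V$ vertices, and the points and the condition number of a channel of width $d$, where $2\le d\le V$. Put $n=3^{\lceil V/d\rceil}$ and $S=n\Lambda$. In time $S^C$ one can construct a tracking instance of size $N\le S^C$, and rational numbers $c_0$ and $\gamma\ge100/N$, such that
\[
\big|\inf_{\Uad}\G-c_0-\gamma F_*\big|\le\gamma/4 .
\]
Here $F_*=0$ if the graph is $3$-colourable, and $F_*\ge1$ otherwise. The constant $C$ does not depend on the graph, on $d$ or on $\Lambda$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a finite-dimensional problem.} Split the vertices into $d$ groups of size at most $\lceil V/d\rceil$, and let $p_k\in\{0,\dots,n-1\}$ encode a colouring of the $k$-th group. For $k<l$, the integer $p_k+np_l$ determines $(p_k,p_l)$. Set $E_{kl}(p_k+np_l)=1$ if two adjacent vertices in the union of these two groups have the same colour, and $0$ otherwise. Let $F_*$ be the minimum of $\sum_{k<l}E_{kl}$. It has the stated property.

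With $s=p_k+np_l$ we have
\[
E_{kl}(s)=\big(E_{kl}(s)-s^2\big)-(p_k-np_l)^2+2p_k^2+2n^2p_l^2 .
\]
Each of the first two terms is a function of one integer variable with nonpositive second differences. Such a function of $s$ is an affine function plus $\sum_j\min\{0,\omega_j(j-s)\}$, where $-\omega_j$ is the second difference at $j$. Consequently, at integer points,
\[
\sum_{k<l}E_{kl}=\sum_{k=1}^df_k(p_k)+\sum_{i=1}^\nu\min\{0,A_i\cdot p+B_i\},
\]
where the $f_k$ are convex quadratic polynomials. The number $\nu$ and all coefficients are integers of size at most $S^C$.

Replace $f_k$ by its piecewise linear interpolant at $0,\dots,n-1$, extended affinely outside this range. The right side is then concave on every unit cube of the lattice, so its minimum over $[0,n-1]^d$ is attained at an integer point. Therefore $F_*$ is the minimum of
\begin{equation}\label{eq:F}
F(p,q)=\sum_kf_k(p_k)+\sum_iq_i\,(A_i\cdot p+B_i),\qquad p\in[0,n-1]^d,\quad q\in[0,1]^\nu .
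\end{equation}

\textbf{Step 2: reading the masses.} Let $\ell$ be the reciprocal of an integer, and a sufficiently high fixed power of $1/S$. In Steps 2 and 3, the exponents in the bounds $S^C$ do not depend on this choice.

Apply (C2) to $\varphi=\ell\chi_{I_k}$. With Lemma~\ref{lem:basic}(d), we can compute rational step functions $\tilde g_k$ with $|\tilde g_k-g_k|\le2\Lambda\ell$. By (C1), the smallest eigenvalue of their Gram matrix is at least $S^{-C}$. Inverting this matrix gives step functions $\alpha_k$, the dual basis in their span, which satisfy
\begin{equation}\label{eq:dual}
|\alpha_k|\le S^C,\qquad \int_0^{T_0}\alpha_kg_j\dd t=\delta_{kj}+O(S^C\ell).
\end{equation}

Put $x_i=x_*-i\ell^2$ and $R_i=[x_i,x_i+\ell^4]$ for $i=1,\dots,\nu$, and let
\[
P^+=P+(n-1)\ell^2\sum_k\chi_{I_k}+\ell\sum_i\chi_{R_i}.
\]
Call $u_o$ \emph{feasible} if $P\le u_o\le P^+$. A feasible datum defines a point $(p,q)$ in the domain of \eqref{eq:F} by
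\[
\int_{I_k}(u_o-P)=\ell^3p_k,\qquad\int_{R_i}u_o=\ell^5q_i .
\]
Write $X_i(t)=X[P](t,x_i)$. By Lemma~\ref{lem:basic}(a), the mass in the intervals $R_i$ moves any car by at most $C\nu\ell^5$. Together with (C2) and $J\le C$, this gives
\begin{equation}\label{eq:receiver}
X[u_o](t,y)=X_i(t)+\ell^3\sum_kp_kg_k(t)+O(S^C\ell^4),\qquad y\in R_i,\quad t\le T_0 .
\end{equation}

Consecutive curves among $X[P](\cdot,x_*),X_1,\dots,X_\nu$ are at distance at least $c_1\ell^2$, for a fixed rational $c_1>0$. The tubes $\mathcal T_i=\{t\le T_0,\ |x-X_i(t)|<c_1\ell^2/3\}$ are therefore disjoint, and they lie in $[0,T]\times[-R,R]$. Since $X[u_o]-X[P]=O(S^C\ell^3)$, the mass starting in $R_i$ stays in $\mathcal T_i$, and no other mass enters this tube. Define
\[
\psi(t,x)=\ell^{-8}\sum_i\Big(\sum_kA_{ik}\alpha_k(t)\Big)\big(x-X_i(t)\big)\,\chi_{\mathcal T_i}(t,x).
\]
From \eqref{eq:dual} and \eqref{eq:receiver} we obtain, for every feasible $u_o$,
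\begin{equation}\label{eq:bilinear}
\iint\psi\,u\dd x\dd t=\sum_i\int_{R_i}u_o(y)\int_0^{T_0}\psi\big(t,X(t,y)\big)\dd t\dd y=\sum_iq_i\,A_i\cdot p+O(S^C\ell).
\end{equation}

\textbf{Step 3: a convex penalty.} Let
\[
\iota(x,u)=\sum_k\ell^{-1}f_k\Big(\frac{u-P(x)}{\ell^2}\Big)\chi_{I_k}(x)+\sum_i\ell^{-5}B_i\,u\,\chi_{R_i}(x)+\ell^{-7}\dist\big(u,[P(x),P^+(x)]\big),
\]
which is convex in $u$, and consider
\[
\widehat\G(u_o)=\int_{-R}^R\iota(x,u_o)\dd x+\iint\psi\,u\dd x\dd t .
\]
For feasible $u_o$, Jensen's inequality and \eqref{eq:bilinear} give $\widehat\G(u_o)\ge F(p,q)-1/100$. If in addition $u_o-P$ is constant on each $I_k$ and each $R_i$, then $\widehat\G(u_o)\le F(p,q)+1/100$. Such a datum has variation at most $2\theta+2dn\ell^2+2\nu\ell\le M$, so it is admissible. Let $u_o^*$ be the one that corresponds to a minimizer of $F$.

By Lemma~\ref{lem:basic}(b), all terms of $\widehat\G$ other than the distance are Lipschitz on $L^1$, with constant $S^C\ell^{-6}<\ell^{-7}$. Hence truncating a datum between $P$ and $P^+$ does not increase $\widehat\G$. If $(p,q)$ denotes the point defined by the truncation of $u_o$, we conclude that
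\begin{equation}\label{eq:sandwich}
\widehat\G(u_o)\ge F(p,q)-\tfrac1{100}\ge F_*-\tfrac1{100}\quad\text{for all }u_o\in\Uad,
\qquad\widehat\G(u_o^*)\le F_*+\tfrac1{100}.
\end{equation}

\textbf{Step 4: construction of the target.} Now fix $\ell$, so that powers of $1/\ell$ are bounded by $S^C$. Using Lemma~\ref{lem:basic}(d), replace $\psi$ by a rational function of the pixel on a $Q\times Q$ grid, at $L^1$ distance at most $1/100$. This changes $\widehat\G$ by at most $1/100$. We can choose $Q\le S^C$ so that $\iota$ is independent of $x$ on each column, and so that $Q$ bounds both $|\psi|$ and the Lipschitz constant of $\iota$ in $u$. For $0<\rho\le\min\{1,T\}$, set
\[
k(t,x,u)=\frac1{2Q}\Big(\iota(x,u)\chi_{[0,\rho]}(t)+\rho\,\psi(t,x)\,u\Big),\qquad\gamma=\frac\rho{2Q}.
\]
This integrand is convex and $1$-Lipschitz in $u$. Applying Lemma~\ref{lem:basic}(c) to each column, we see that $\iint k(t,x,u)\dd x\dd t$ differs from $\gamma\widehat\G(u_o)$ by at most $\gamma(CQ^2\rho+1/100)$. Take $\rho$ to be a small multiple of $Q^{-2}$, and refine the grid to a $Q'\times Q'$ grid with $\rho$ as a node.

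On each pixel, the convex function $k$ can be written for $u\in[0,1]$ as
\[
k(u)=\text{const}+\int_0^1|u-\sigma(\lambda)|\dd\lambda .
\]
Indeed, take for $\sigma$ the quantile function of the probability measure on $[0,1]$ whose distribution function equals $(1+k')/2$ on $[0,1[$. Since $\sigma$ is monotone, it is within $2/j$ in $L^1$ of a step function with $j$ equal steps and values in $\{0,1/j,\dots,1\}$. Divide the time interval of the pixel into $j$ equal periods. In each period, let $u^d$ run through these $j$ values, spending the same time on each.

By Lemma~\ref{lem:basic}(c), replacing this oscillation by its average causes an error at most $C/(Q'j)$ in each of the $Q'$ columns. Taking for $j$ a large multiple of $1/\gamma$ and $N=Q'j^2$, we obtain a tracking instance and an explicit constant $c_0$ with
\begin{equation}\label{eq:homog}
\big|\G(u_o)-c_0-\gamma\widehat\G(u_o)\big|\le\gamma/10\qquad\text{for every }u_o:\R\to[0,1].
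\end{equation}
The proposition follows from \eqref{eq:sandwich} and \eqref{eq:homog}.
\end{proof}

\begin{remark}\label{rem:control}
Suppose that a rational step function $u_o\in\Uad$ is optimal within $1/N$. The point $(p,q)$ defined by its truncation can be computed, and $F_*\le F(p,q)<F_*+1$ by \eqref{eq:sandwich} and \eqref{eq:homog}. So a nearly optimal control also decides colourability.
\end{remark}

\subsection{Construction of the channels}

\begin{proposition}[Singular kernels]\label{prop:singular}
Let $z_0<2R$ be a singular point, and let $r$ be the lowest order of a derivative of $\kappa$ that jumps at $z_0$. For a suitable choice of $x_*,P,T_0$ and every $d$, there is an explicit channel of width $d$ with $\Lambda\le Cd^{r+2}$.
\end{proposition}

\begin{proof}
\textbf{The background.} Choose $\varrho>0$ such that $5\varrho<z_0$, $z_0+4\varrho<2R$, and $z_0$ is the only singular point in $]0,5\varrho]\cup[z_0-5\varrho,z_0+5\varrho]$. Choose $x_*>-R$ such that $y_0=x_*+z_0$ satisfies $y_0+4\varrho<R$, and take $y_0+\varrho<a<b<y_0+2\varrho$. Assume $v(0)T_0\le\varrho/4$, so that distances between cars change by at most $\varrho/4$ up to time $T_0$.

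The cars in $[a,b]$, those near $y_0$ and those near $x_*$ then perceive the mass of $P$ only through analytic pieces of $\kappa$. As in Lemma~\ref{lem:entropy}, the motion of the cars in $[a,b]$ is analytic in $t$. Hence $\bar w(t,x)=\theta\int_a^b\kappa(X[P](t,z)-x)\dd z$ is smooth near the trajectories of $x_*$ and $y_0$. So is
\[
D(t,y)=X[P](t,y)-X[P](t,x_*)
\]
for $y$ near $y_0$. The function $\kappa$ is monotone and is not constant near $z_0$. Therefore $\bar w(0,y_0)>\bar w(0,x_*)$, and $\partial_tD(0,y_0)<0$. After decreasing $T_0$, we have $\partial_tD\le-c$ and $\partial_yD\ge c$ for $t\le T_0$ and $y$ near $y_0$.

Since $D(0,y_0)=z_0$, there is an interval $[y',y'']$ with rational endpoints, just to the right of $y_0$, on which $D(t(y),y)=z_0$ defines a function $t(y)\in\,]0,T_0[$ with $t'\ge c$. Set $y_k=y'+(k-1)(y''-y')/d$ and $t_k=t(y_k)$. These times are at least $c/d$ apart. Define $g_k$ by
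\begin{equation}\label{eq:gk}
\dot g_k=v'(\bar w)\big(\partial_x\bar w\;g_k+\kappa(D(t,y_k))\big),\qquad g_k(0)=0,
\end{equation}
where $\bar w$ and $\partial_x\bar w$ are evaluated at $(t,X[P](t,x_*))$.

\textbf{Proof of (C2).} Let $m=\sum_km_k\le\ell$ and $X=X[P+\varphi]$. The added mass lies behind $P$ and does not affect its motion. A car $x\in[x_*-\ell,x_*]$ therefore perceives the density $\bar w(t,X(t,x))+w_\varphi(t)$, where
\[
w_\varphi(t)=\int\kappa\big(X(t,z)-X(t,x)\big)\varphi(z)\dd z .
\]
By Lemma~\ref{lem:basic}(a), $\Delta=X(t,x)-X[P](t,x)$ is $O(m)$, and $X(t,z)-X(t,x)=D(t,y_k)+O(\ell)$ for $z\in I_k$. Since $\partial_tD\le-c$, the argument for \eqref{eq:bv}, applied in the time variable, gives
\[
\int_0^{T_0}\Big|w_\varphi(t)-\sum_km_k\kappa(D(t,y_k))\Big|\dd t\le C\ell m .
\]
Taylor's formula gives $\dot\Delta=v'(\bar w)(\partial_x\bar w\,\Delta+w_\varphi)+O(\ell m)$, with the coefficients of \eqref{eq:gk}. Gronwall's lemma yields $|\Delta-\sum_km_kg_k|\le C\ell m$.

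\textbf{Proof of (C1).} By \eqref{eq:gk}, $g_k$ is smooth except at $t_k$, and its derivatives up to order $r+2$ are bounded by $C$ on both sides. At $t_k$, the derivative $g_k^{(r+1)}$ has a jump of size at least $c$. Let $f=\sum_j\xi_jg_j$ with $\max_j|\xi_j|=|\xi_k|=1$. Then $f^{(r+1)}$ jumps by at least $c$ at $t_k$, and $|f^{(r+2)}|\le Cd$ between the times $t_j$. Hence $|f^{(r+1)}|\ge c/4$ on an interval of length $h\ge c'/d$ adjacent to $t_k$, on which $f$ is smooth. The finite differences of order $r+1$ with step $h/(r+2)$ are then at least $c''h^{r+1}$ in absolute value there. It follows that $\|f\|_{L^2}\ge c'''d^{-r-3/2}$.
\end{proof}

For an analytic kernel there is no singularity to use. We place the masses inside the background, and prove their independence by studying large times.

\begin{proposition}[Analytic kernels]\label{prop:analytic}
Let the kernel be analytic, and fix any $x_*,P,T_0$ as above. There are channels of every width $d$. If $\kappa(z)=e^{-z}$ and $v(u)=1-u$, then for $d\ge2$ there is an explicit one with $\Lambda\le d^{Cd}$.
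\end{proposition}

\begin{proof}
\textbf{Linearization.} The vector field in \eqref{eq:flow} is analytic in $(X,u_o)\in C([-R,R])\times L^1$. Hence, on $[0,T]$, we have $X[P+\varphi]=X[P]+\xi+O(\|\varphi\|_{L^1}^2)$, where $\xi(0,\cdot)=0$ and
\begin{equation}\label{eq:lin}
\partial_t\xi(t,y)=\int_y^RK(t,y,z)\big(\xi(t,z)-\xi(t,y)\big)\dd z+v'(W)\int_y^R\kappa\big(X(t,z)-X(t,y)\big)\varphi(z)\dd z .
\end{equation}
Here and below $X=X[P]$, $W=W(t,y)$ is the corresponding density, and
\[
K(t,y,z)=v'(W(t,y))\,\kappa'\big(X(t,z)-X(t,y)\big)\,P(z)\ge0 .
\]
Thus $\xi(t,y)=\int g(t,y,z)\varphi(z)\dd z$, where $g(\cdot,\cdot,z)$ solves \eqref{eq:lin} with zero initial datum and with the last term replaced by $v'(W)\kappa(X(t,z)-X(t,y))\chi_{\{y<z\}}$.

For $z<z'$ these bounded sources differ by $O(z'-z)$ outside $[z,z']$. Gronwall's lemma, first in $L^1$ and then at a fixed label $y\le x_*$, shows that $g(t,y,z)$ is Lipschitz in $z\in[a,b]$. It is also Lipschitz in $y\le x_*$, because there \eqref{eq:lin} is a scalar equation with coefficients Lipschitz in $y$. Write $g(t,z)=g(t,x_*,z)$. Then (C2) holds for any $y_k\in\,]a,b[$, with $g_k=g(\cdot,y_k)$ and $\Lambda$ large.

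To obtain channels of every width, it remains to show that the functions $g(\cdot,z)$, $z\in\,]a,b[$, span an infinite-dimensional space on $[0,T_0]$. By continuity in $z$, one can then choose $d$ independent ones with $z$ rational.

\textbf{A Markov representation.} Consider \eqref{eq:lin} with $\varphi=0$ and initial datum $\xi_0$. Move the term containing $\xi(t,y)$ into an integrating factor and iterate. Since $K\ge0$, this gives, for all $t\ge0$,
\[
\xi(t,x_*)=e(t)\,\xi_0(x_*)+\int_a^b\pi(t,z)\,\xi_0(z)\dd z ,
\]
where $e(t)\ge0$ and $\pi(t,\cdot)$ is nonnegative and bounded. Both $\xi=1$ and $\xi=v(0)-\partial_tX$ are solutions. Hence $e(t)+\int\pi(t,z)\dd z=1$, and
\begin{equation}\label{eq:martingale}
v(0)-\partial_tX(t,x_*)=e(t)\big(v(0)-v(W(0,x_*))\big)+\int_a^b\pi(t,z)\big(v(0)-v(W(0,z))\big)\dd z .
\end{equation}
Now let $\xi_0\in C_c^\infty(]a,b[)$. Displacing each car $y$ to $y+\varepsilon\xi_0(y)$ changes the density to $P-\varepsilon\theta\xi_0'+O(\varepsilon^2)$ in $L^1$. Computing the derivative of the position of $x_*$ in both descriptions gives $\int\pi\xi_0\dd z=-\theta\int g\,\xi_0'\dd z$. That is, $\pi=\theta\,\partial_zg$ on $]a,b[$.

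\textbf{Infinite dimension.} Suppose that the span is finite-dimensional. The argument of Lemma~\ref{lem:entropy} applies on every bounded time interval, so $X$, and with it $g(\cdot,z)$, is analytic in $t$ on $[0,+\infty[$. Linear relations among the $g(\cdot,z)$ therefore persist for all times. It follows that the functions $g(t,\cdot)$, $t\ge0$, span a finite-dimensional space, and so do the $\pi(t,\cdot)$. Since $\|\pi(t,\cdot)\|_{L^1}\le1$, we get $\pi\le C_0$ for all $t$.

At most half of the probability in \eqref{eq:martingale} can then lie within $1/(2C_0)$ of $b$. An analytic kernel is strictly positive on $[0,+\infty[$, so $W(0,\cdot)$ is continuous and positive on $[x_*,b[$. Hence \eqref{eq:martingale} gives
\begin{equation}\label{eq:slow}
\partial_tX(t,x_*)\le v(0)-c\qquad\text{for all }t\ge0 .
\end{equation}

This is impossible, because the platoon disperses. To see it, let $s(y)=\liminf_{t\to\infty}X(t,y)/t$, so that $s(b)=v(0)$. Fix $h$ small and $L'$ large, and put $\omega=\kappa(0)h+\kappa(L')(b-a)$. If $y<y'\le y+h$ and $X(t,y')-X(t,y)\ge L'$, then $W(t,y)\le\omega$. At every time, the car $y$ is thus either within $L'$ of $y'$ or moving with speed at least $v(\omega)$. This implies $s(y)\ge\min\{s(y'),v(\omega)\}$. Going from $b$ to $x_*$ in finitely many steps gives $s(x_*)\ge v(\omega)$. Since $\omega$ can be arbitrarily small, this contradicts \eqref{eq:slow}.

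\textbf{The exponential kernel.} Let $y_k=a+k(b-a)/(d+1)$ for $k=1,\dots,d+1$, and put $\mathsf m(z)=\int_{-\infty}^zP$. Differentiating \eqref{eq:bessel} with respect to the datum gives
\[
\sum_{k=1}^d\xi_kg_k(t)=-\frac{t\,f(t)}{Z(t,x_*)},\qquad
f(t)=\int_{y_1}^\infty e^{-z}\zeta(z)\,\mathcal B'\big(t\,\mathsf m(z)\big)\dd z,\qquad
\zeta(z)=\sum_{k\le d,\ y_k<z}\xi_k .
\]
Normalize so that $\max|\zeta|=1$. Then $\max_k|\xi_k|\le2$, and the entire function $f$ is bounded on each fixed disc, uniformly in $d$ and $\xi$. Its $j$-th Taylor coefficient is $M_j/(j!(j+1)!)$, where $M_j=\int e^{-z}\zeta\,\mathsf m^j\dd z$.

The function $\zeta$ can change sign only at $y_2,\dots,y_d$. So there is a polynomial $\Pi(s)=\pm\prod(s-\mathsf m(y_k))$, the product running over some of these points, such that $\zeta\,\Pi(\mathsf m)\ge0$. Take an interval $]y_k,y_{k+1}[$ on which $|\zeta|=1$. On its middle third, each factor of $\Pi(\mathsf m)$ is at least $c/d$ in absolute value. Therefore $\int e^{-z}\zeta\,\Pi(\mathsf m)\dd z\ge(c/d)^d$. The absolute values of the coefficients of $\Pi$ sum to at most $C^d$, so $|M_j|\ge d^{-Cd}$ for some $j<d$. Cauchy's inequality gives $\sup_{|t|\le1}|f|\ge d^{-Cd}$, with a larger $C$.

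Apply the two-constants theorem \cite[Section 4.3]{Ransford} to a large disc slit along $[T_0/2,T_0]$. It gives $\sup_{|t|\le1}|f|\le C\,(\sup_{[T_0/2,T_0]}|f|)^{\tau}$ for a fixed $\tau>0$. Since $f$ is $C$-Lipschitz on this segment and $Z\le C$, we conclude that $\|\sum_k\xi_kg_k\|_{L^2(0,T_0)}\ge d^{-Cd}$. This is (C1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Proposition~\ref{prop:reduction}, knowing the infimum within $1/N\le\gamma/100$ distinguishes $F_*=0$ from $F_*\ge1$.

\textbf{Case (A).} After scaling to $H=1$, Proposition~\ref{prop:singular} applies. Take $d=V$, so that $n=3$ and $N\le V^C$. The reduction takes polynomial time, which proves NP-hardness. If $cC<1$, time $O(\exp(N^c))$ would decide colourability in time $2^{o(V)}$.

\textbf{Case (B).} Fix $d$ and a channel of width $d$. An algorithm polynomial in $N$ would decide colourability in time $O(3^{C'V/d})$, where $C'$ does not depend on $d$. For large $d$ this contradicts ETH.

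\textbf{Case (C).} Take $d=\lceil\sqrt{V/\log V}\,\rceil$. Both $\log n$ and $\log\Lambda$ are $O(\sqrt{V\log V})$, and so is $\log N$. The reduction takes time $2^{o(V)}$, and $\log^2N/\log\log N\le CV$. For small $c$, an algorithm with the stated running time would contradict ETH.
\end{proof}

\section{Control problem in the \emph{nonlocal-to-local} limit}\label{sec:limit}

We now let $H$ vary. Denote by $\G_0$ the functional \eqref{eq:cost} with $u_H$ replaced by the entropy solution $u$ of \eqref{eq:local}. For the exponential kernel, Theorem~\ref{thm:upper} supplies the global minimizers required by the strategy of \cite{FHN}.

\begin{proposition}
Let the kernel be exponential and $0<H\le1$. The control $u_o$ computed in Theorem~\ref{thm:upper} satisfies $\G_0(u_o)\le\inf_{\Uad}\G_0+1/N+C\sqrt H$, where $C$ is independent of $H$ and of the instance.
\end{proposition}

\begin{proof}
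Let $w=u_H*\eta_H$. For this kernel, \cite[Theorems 1.1 and 1.3]{CCMS23} give $\tv(w(t))\le\tv(u_o)$ and $\|w(t)-u(t)\|_{L^1}\le C(H+\sqrt{Ht})\tv(u_o)$. These bounds hold for almost every $t$, and hence for every $t$ by continuity. Since $u_H=w-H\partial_xw$, we obtain $|\G_H-\G_0|\le C\sqrt H$ on $\Uad$.
\end{proof}

For compactly supported kernels, the difficulty found in Section~\ref{sec:lower} remains as $H\to0^+$, at an accuracy that can be stated in terms of $H$ alone.

\begin{theorem}[Hardness in the singular limit]\label{thm:limit}
Assume $\bm{(v)}$, $\bm{(\eta)}$, $\bm{(c)}$, let the kernel have compact support, and fix $\vartheta>0$. Let the input consist of an integer $1/H$, written in unary, and a tracking instance. Then it is NP-hard to compute $\inf_{\Uad}\G_H$ within $H^{2+\vartheta}$. If the constraint $\tv(u_o)\le M$ is removed from $\Uad$, it is NP-hard to compute the infimum within $H^{1+\vartheta}$.
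\end{theorem}

\begin{proof}
\textbf{An insulated block.} Let $[0,z_0]$ be the support of $\kappa$. Then $z_0$ is a singular point. Fix rational numbers $R''>z_0$ and $R'>2R''+v(0)$. For range $1$ and final time $1$, construct the channel of Proposition~\ref{prop:singular} inside $[-R'',R'']$, with $d=V$. Then carry out the proof of Proposition~\ref{prop:reduction} on the larger road $[-R',R']$. Call the resulting tracking functional $\G^\sharp$.

Let $u_o:\R\to[0,1]$ be feasible on $[-R',R']$ and arbitrary elsewhere. Up to time $1$, cars starting beyond $R'$ stay more than $z_0$ ahead of those starting in $[-R'',R'']$. Cars starting behind $-R'$ influence none of the latter, and do not reach the tubes $\mathcal T_i$. So \eqref{eq:bilinear} remains valid. In Step 3 we truncate only on $[-R',R']$, and \eqref{eq:homog} holds for all data. Therefore
\[
\G^\sharp(u_o)\ge c_0+\gamma(F_*-1/4)\qquad\text{for every }u_o:\R\to[0,1],
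\]
and $\G^\sharp(u_o)\le c_0+\gamma(F_*+1/4)$ whenever $u_o=u_o^*$ on $[-R',R']$. Moreover, $\gamma\ge V^{-C}$.

\textbf{Rescaling.} Shrink the block $[0,1]\times[-R',R']$ and its target by the factor $H$. Place $K$ adjacent copies in $[0,H]\times[-R,R]$, where $K=1$ if the variation is constrained and $K=\lfloor R/(R'H)\rfloor$ otherwise. Each copy contributes $H^2$ times a functional $\G^\sharp$ of the rescaled datum.

The rest of $[0,T]\times[-R,R]$ is a union of at most three rectangles. There let $u^d$ alternate in time between $0$ and $1$, spending equal times on both values. We have $|u_H|+|u_H-1|=1$, and the mass in an interval is Lipschitz in time, uniformly in $H$. With a period that is a small multiple of $H^2\gamma$, these rectangles contribute an explicit constant, up to an error $H^2\gamma/20$.

The control made of $K$ rescaled copies of $u_o^*$ is admissible in both cases. Hence, for an explicit number $c_2$,
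\[
\big|\inf\G_H-c_2-KH^2\gamma F_*\big|\le\tfrac3{10}KH^2\gamma .
\]
Choose $1/H$ polynomial in $V$ and so large that $H^\vartheta$ is a sufficiently small multiple of $\gamma$. The grid then has polynomial size. In both cases the stated accuracy is less than $KH^2\gamma/10$, and it decides colourability.
\end{proof}

\section{Conclusion}

Kernels that lead to the same local control problem can lead to nonlocal problems of very different difficulty. Among monotone piecewise analytic kernels, and for fixed small $H$, global optimization is quasi-polynomial when the kernel is analytic and NP-hard otherwise. Under ETH it is never polynomial. For the exponential kernel with the linear speed law, the upper and lower bounds agree up to the constant in the exponent. When guaranteed global minimizers are wanted, as in the strategy of \cite{FHN}, this is a reason to prefer the exponential kernel to a compactly supported one.

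Several questions are not settled here. The lower bounds use vacuum and oscillating targets, and concern $L^1$ tracking. We have not treated controls bounded away from zero, a fixed smooth target, or $L^2$ tracking. We have not quantified how the constant in Theorem~\ref{thm:upper} grows as $H\to0^+$. Finally, the exact complexity for analytic kernels other than the exponential one remains open.

\end{document}
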